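# A SPECTRAL IMPLICIT ALGORITHM FOR LONG TIME NONLINEAR FILTERING ON HYPERBOLIC ATTRACTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaotic signals with little or no model noise are hard to filter over long times, because particles degenerate and the conditional density develops ever finer structure. We show that a spectral version of the implicit filter of Bao, Cao and Han overcomes this on a fixed grid for every mixing hyperbolic attractor with Gevrey data of order $1/\alpha>1$. We assume that the log-likelihoods are bounded in a Gevrey norm, and that the model noise is zero, or is bounded, small and integrated by a moment-matching rule. With $N$ nodes in dimension $d$, the error on Gevrey test functions is then at most $C\exp(-cN^{\alpha/d})$ for all times. The power of $N$ is optimal, and accuracy $\varepsilon$ costs a power of $\log(1/\varepsilon)$ per step. For noise-free signals with Gaussian measurement errors, the same rate holds in the mean after a reset rule is added.

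## 1. Introduction

A numerical filter has to follow the conditional distribution of a hidden state for as long as observations keep arriving, with a fixed amount of work per observation. For linear Gaussian models the Kalman filter [15] does this exactly. For nonlinear models the usual choices are particle filters [13] and grid filters (see [16]). Particle filters converge uniformly in time when the signal is sufficiently random, for instance when its transition kernel satisfies a mixing condition [10, 18]. They converge in time average under ergodicity in total variation and a tightness condition [21].

These hypotheses exclude deterministic chaotic signals, which are a basic model in data assimilation. Without model noise, particles duplicated by resampling never separate again. Meanwhile the contracting directions compress the conditional probability density function (pdf) until no fixed grid resolves it. The optimal filter itself is known to forget its initial condition, for expanding maps by Bröcker and Del Magno [7] and for hyperbolic maps by Oljača, Kuna and Bröcker [19]. These results do not provide a way to compute it.

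Bao, Cao and Han [2] proposed to evaluate the pdf at grid points by solving the state equation backwards. They named this the implicit filter, and reported from experiments that it is more stable over long periods than the particle filter. Their analysis concerns a fixed time and a positive transition density, and it gives no rate.

In this paper we prove long time stability of an implicit filter for uniformly hyperbolic signals with small or zero noise. We modify the algorithm of [2] by including the Jacobian and by replacing linear interpolation with a smoothly truncated Fourier series. The algorithm needs no information about stable or unstable directions. For a mixing hyperbolic attractor with Gevrey data of order $1/\alpha>1$, and with errors measured on Gevrey test functions, there are two main conclusions.

(i) Suppose that the log-likelihoods have Gevrey norm at most $b$, and that the model noise is bounded by $\sigma\le e^{-Cb}$. With $N$ nodes, $N$ large, and a moment-matching rule for the noise, the error is at most $\exp(Cb-cN^{\alpha/d})$ at all times (Theorem 2). No deterministic method using $N$ values of the likelihood attains a better power of $N$, even for one step (Theorem 4). For $\sigma=0$, a reset rule extends the rate, in the mean, to Gaussian measurement errors (Theorem 3).

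(ii) Under the same hypotheses, with $M$ Monte Carlo samples of the noise as in [2], the additional root mean square error is at most $e^{Cb}\sigma/\sqrt M$ at all times. Thus the sampling error vanishes in the limit where particle filters degenerate.

The closest numerical results concern a single transfer operator without observations. They include spectral methods for expanding maps in one dimension [23] and for analytic perturbations of linear torus maps [11], and convergent schemes for Anosov maps [4, 9]. Our norm comes from the theory of anisotropic spaces [1, 4, 12]. In particular, we use Jézéquel's idea [14] that Gevrey weights make a hyperbolic transfer operator smoothing. Our proof of forgetting adapts the coupling method [6, 24] and gives a counterpart of [19] that is uniform over records, with explicit dependence on $b$. What we add is that an ordinary grid scheme is consistent in such a norm for a general attractor, and that the normalized recursion is stable in the same norm.

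Section 2 presents the model and the algorithm. Section 3 contains the convergence analysis, and Section 4 gives two examples.

## 2. Methodology and the spectral implicit filter algorithm

We work on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. A bounded region of $\mathbb R^d$ is treated by rescaling it and placing it inside one period. The state equation is
$$X_t=f(X_{t-1},W_t),\tag{2.1}$$
where the $W_t\in\mathbb R^{n_w}$ are independent with a common law $\kappa$, and $|W_t|\le\sigma\le1$. The case $\sigma=0$ is allowed.

Write $f_w=f(\cdot,w)$. We fix an open set $U\subset\mathbb T^d$ and a compact set $\mathcal B\subset U$, both of which may be the whole torus. For $|w|\le1$, the map $f_w$ is assumed to be a diffeomorphism from a neighborhood of $\overline U$ onto its image, with $f_w(\overline U)\subset\mathcal B$. The initial state is independent of the noise and has a pdf $\pi_0$ supported in $\mathcal B$. The observations $Y_t$ are conditionally independent given the signal, and $g_t(x)$ denotes the likelihood $p(y_t\mid X_t=x)$, up to a factor independent of $x$.

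Fix $0<\alpha<1$ and $r>0$. A family of functions is *Gevrey bounded* on a set if $|\partial^\iota a|\le C^{|\iota|+1}(\iota!)^{1/\alpha}$ there, for all members $a$ and all multi-indices $\iota$. This property is preserved by products, by compositions, and by reciprocals of functions bounded away from zero [20]. For $v=\sum_k\hat v(k)e^{ik\cdot x}$, put
$$|v|_r=\sum_{k\in\mathbb Z^d}e^{r|k|^\alpha}|\hat v(k)|.$$
This is a Banach algebra norm, and its unit ball is Gevrey bounded. A *cutoff* will mean a nonnegative compactly supported function of Gevrey order strictly between $1$ and $1/\alpha$. An analytic function times a cutoff has finite norm $|\cdot|_r$. Hence analytic log-likelihoods and polynomial test functions on $\mathcal B$ are covered for every $\alpha<1$.

**2.1. Bayesian Optimal Filter.** Fix a cutoff $\zeta$ supported in $U$ and equal to $1$ on $\mathcal B$. For a finite signed measure $\varkappa$ on $\{|w|\le1\}$, define the operator $L_{t,\varkappa}$ by
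$$\int\psi\,L_{t,\varkappa}v\,dx=\iint(\psi g_t)(f(x,w))\,\zeta(x)v(x)\,dx\,\varkappa(dw).\tag{2.2}$$
The Chapman–Kolmogorov equation and Bayes' formula show that the pdf of $X_t$ given $y_1,\dots,y_t$ satisfies
$$\pi_t=F_t(\pi_{t-1}),\qquad F_t(v)=\frac{L_{t,\kappa}v}{\int L_{t,\kappa}v}.\tag{2.3}$$

**2.2. An inverse algorithm with spectral interpolation.** Let $u^{(1)},\dots,u^{(N)}$ be the uniform grid with $n$ points in each direction, so that $N=n^d$. Let $\Gamma\ge1$ bound $\|(D_xf)^{-1}\|$ on $\overline U\times\{|w|\le1\}$, and set $K=n/(1+2\Gamma)$. Fix an even cutoff $\chi:\mathbb R^d\to[0,1]$ with $\chi(\xi)=1$ for $|\xi|\le\frac12$ and $\chi(\xi)=0$ for $|\xi|\ge1$. Our interpolation operator is
$$Tv(x)=\frac1N\sum_{i=1}^Nv(u^{(i)})\sum_{k\in\mathbb Z^d}\chi(k/K)\,e^{ik\cdot(x-u^{(i)})}.\tag{2.4}$$
Start from $\rho_0=T\pi_0/\int T\pi_0$. Given $\rho_{t-1}$, proceed as follows.

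1. Choose a probability measure $\kappa_t$ with weights $\mu_j$ at points $w^{(j)}$, $j=1,\dots,M$, where $|w^{(j)}|\le\sigma$. The *Monte Carlo rule* takes $M$ independent samples from $\kappa$ with equal weights. A *moment rule* has the same moments as $\kappa$ up to total degree $n$. By Tchakaloff's theorem [3], one exists with $M\le(n+1)^{n_w}$. If $\sigma=0$, then $M=1$ suffices.

2. For every $i,j$, solve $f(x^{(i,j)},w^{(j)})=u^{(i)}$ for $x^{(i,j)}\in U$.

3. Omitting the terms for which there is no solution, predict and update by
$$v_t(u^{(i)})=g_t(u^{(i)})\sum_{j=1}^M\mu_j\frac{(\zeta\rho_{t-1})(x^{(i,j)})}{|\det D_xf(x^{(i,j)},w^{(j)})|}.\tag{2.5}$$

4. Set $\rho_t=Tv_t/\int Tv_t$.

The numbers (2.5) are the nodal values of $L_{t,\kappa_t}\rho_{t-1}$. One step uses $O(MN)$ inverse solves and function evaluations, and $O(MN^2)$ arithmetic operations.

**Note 1.** Formula (2.11) of [2] has no Jacobian. The change of variables in (2.2) requires one, unless it is constant and cancels in the normalization. Oversampling and smooth truncation, as in (2.4), are standard in spectral methods [8]. The function $\rho_t$ need not be positive, so we must also prove that step 4 is well defined.

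## 3. Weak Convergence, Uniformly in Time

**DEFINITION 1.** The error at time $t$ is
$$e_t=\sup_{|\psi|_r\le1}\Big|\int\psi\,(\rho_t-\pi_t)\,dx\Big|.$$

Our standing assumptions are the following.

**(A1)** The map $f$ is Gevrey bounded near $\overline U\times\{|w|\le1\}$, and $|\pi_0|_r<\infty$.

**(A2)** The attractor $\Lambda=\bigcap_mf_0^m(\overline U)$ is topologically mixing and hyperbolic. That is, over $\Lambda$ there is a continuous invariant splitting $E^s\oplus E^u$, with $E^u\neq0$, such that $Df_0|_{E^s}$ and $Df_0^{-1}|_{E^u}$ have norm at most $\lambda<1$ in an adapted metric.

**(A3)** For some $b\ge1$, we have $|\log g_t|_r\le b$ for all $t$.

By (A3), $|g_t|_r\le e^b$, $g_t\ge e^{-b}$, and $\log g_t$ has Lipschitz constant at most $Cb$.

Positive constants $c,C$ depend only on $f,U,\mathcal B,\pi_0,\alpha,r,\Gamma,\zeta,\chi$. The letter $\Theta$ denotes a quantity of the form $e^{Cb}$. All three may change from line to line. We write $x\asymp y$ if $\Theta^{-1}\le x/y\le\Theta$.

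We begin with two standard tools.

**LEMMA 1.** *Let $a$ be smooth with support in a fixed compact set, and let $\Phi$ be a real phase. Suppose that, on $\operatorname{supp}a$, both $a$ and $\nabla\Phi$ belong to Gevrey bounded families and $|\nabla\Phi|$ is uniformly bounded below. Then, uniformly for $\omega\ge1$,*
$$\Big|\int ae^{i\omega\Phi}\Big|\le Ce^{-c\omega^\alpha}.$$

*Proof.* Put $N_\eta(v)=\sum_\iota\eta^{|\iota|}(\iota!)^{-1/\alpha}\sup_{\operatorname{supp}a}|\partial^\iota v|$. By Leibniz' rule, $N_\eta$ is submultiplicative. For some $\eta_0>0$, the quantity $N_{\eta_0}$ is uniformly bounded on $a$ and on $V=\nabla\Phi/|\nabla\Phi|^2$. Comparing terms gives
$$N_{\eta'}(\partial_jv)\le C(\eta-\eta')^{-1/\alpha}N_\eta(v),\qquad \eta_0/2\le\eta'<\eta\le\eta_0.$$
An integration by parts replaces $a$ by $i\omega^{-1}\operatorname{div}(Va)$. Do this $m$ times, decreasing $\eta$ by $\eta_0/(2m)$ each time. The integral is then at most $C(Cm^{1/\alpha}/\omega)^m$. Take $m=\lfloor c\omega^\alpha\rfloor$ with $c$ small. □

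**LEMMA 2.** *For every $C_0>0$ there is a continuous function $G$ on $\mathbb T^d\times\mathbb R^d$, positively homogeneous of degree $\alpha$ in the second variable, such that*
$$G(f_0x,l)-G(x,Df_0(x)^{\mathsf T}l)\le-C_0|l|^\alpha,\qquad x\in\overline U,\ l\in\mathbb R^d.\tag{3.1}$$

*Proof.* Let $\tilde f(x,\xi)=(f_0x,Df_0(x)^{-\mathsf T}\xi)$. For $x\in\Lambda$, view $\xi$ as a linear form and set
$$G_0(x,\xi)=\|\xi|_{E^u_x}\|^\alpha-\|\xi|_{E^s_x}\|^\alpha.$$
By (A2), $G_0\circ\tilde f-G_0\le-c|\xi|^\alpha$ over $\Lambda$. Extend $G_0$ continuously and homogeneously. With a smaller $c$, the inequality persists over a neighborhood of $\Lambda$, and this neighborhood contains $f_0^m(\overline U)$ for some $m$. A large multiple of $G_0\circ\tilde f^m$ therefore satisfies (3.1). Extend it from $\overline U$ to $\mathbb T^d$. □

We now define the norm. Let $C_1=2+4\sup\|Df\|$, and fix $G$ from Lemma 2 with $C_0=3C_1$. Choose $C_G$ with $|G(x,k)|\le C_G|k|^\alpha$. For small $\delta>0$, take finitely many cutoffs $\theta_p$ with $\sum_p\theta_p^2=1$, where $\theta_p$ is supported within distance $\delta$ of a point $x_p$. The functions
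$$\varphi_{pk}=(2\pi)^{-d/2}\theta_p(x)e^{ik\cdot x}$$
form a Parseval frame, so $v=\sum\langle v,\varphi_{pk}\rangle\varphi_{pk}$ in $L^2$. For $0<\tau\le r/(2C_G)$, set
$$\|v\|^2=\sum_{p,k}e^{2\tau G(x_p,k)}|\langle v,\varphi_{pk}\rangle|^2.$$
Define $\|v\|_+$ in the same way, with $G(x_p,k)+|k|^\alpha$ in place of $G(x_p,k)$. We work in the normed space of those $v\in L^2$ with $\|v\|<\infty$; completeness is not needed.

The algebra property and the Cauchy–Schwarz inequality give
$$\|v\|\le C|v|_{C_G\tau},\qquad\Big|\int v\psi\Big|\le C\|v\|\,|\psi|_{C_G\tau}.\tag{3.2}$$
In particular, $e_t\le C\|\rho_t-\pi_t\|$. For $R\ge1$, let $\Pi_R$ be the Fourier multiplier $\chi(k/R)$. By (3.2),
$$\|\Pi_Rv\|\le e^{CR^\alpha}\max_{|k|\le R}|\hat v(k)|,\qquad\|\Pi_Rv\|_{C^1}\le e^{CR^\alpha}\|v\|.\tag{3.3}$$
Finally, for a signed measure $\varkappa$, put
$$[\varkappa]=\sum_{\nu\in\mathbb Z^{n_w}}e^{-\tau|\nu|^\alpha/3}\Big|\int e^{i\nu\cdot w}\varkappa(dw)\Big|.$$

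**LEMMA 3.** *Let $\delta$ be sufficiently small, and then let $\tau$ be sufficiently small. For $\varkappa$ supported in $\{|w|\le\delta\}$ and for $R\ge1$,*
$$\|L_{t,\varkappa}v\|_+\le Ce^b[\varkappa]\,\|v\|,\tag{3.4}$$
$$\|(I-\Pi_R)v\|\le Ce^{-cR^\alpha}\|v\|_+.\tag{3.5}$$

*Proof.* Both operators are bounded on $L^2$, so they act on frame coefficients through their matrices. We bound the Hilbert–Schmidt norms of the weighted matrices. Below, $c_1>0$ may depend on $\delta$ but not on $\tau$.

Let $\vartheta(w)$ be a cutoff equal to $1$ for $|w|\le\delta$ and supported in $|w|\le2\delta$. Expanding in a Fourier series in $w$ gives
$$\langle L_{t,\varkappa}\varphi_{pk},\varphi_{ql}\rangle=(2\pi)^{-d-n_w}\sum_\nu J_{pkql\nu}\int e^{i\nu\cdot w}\varkappa(dw),$$
where
$$J_{pkql\nu}=\iint\vartheta(w)(\zeta\theta_p)(x)(g_t\theta_q)(f(x,w))\,e^{i\Phi}\,dx\,dw,\qquad\Phi=k\cdot x-l\cdot f(x,w)-\nu\cdot w.$$
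Let $\omega=|k|+|l|+|\nu|$. For (3.4) it suffices to prove
$$|J_{pkql\nu}|\,e^{\tau(G(x_q,l)+|l|^\alpha-G(x_p,k))}\le Ce^be^{-\tau\omega^\alpha}.\tag{3.6}$$
This is clear if $\omega=0$. If $\omega\ge1$ and $|\nabla\Phi|\ge\delta\omega$ throughout the support of the integrand, Lemma 1 gives $|J|\le Ce^be^{-c_1\omega^\alpha}$. Then (3.6) follows for small $\tau$.

Otherwise, some point $(x,w)$ of the support satisfies
$$|k-D_xf^{\mathsf T}l|<\delta\omega,\qquad|\nu+D_wf^{\mathsf T}l|<\delta\omega.$$
For $\delta\le\frac14$ this forces $\omega\le C_1|l|$. Hence, with $C$ independent of $\delta$,
$$|x_p-x|\le\delta,\qquad|x_q-f_0x|\le C\delta,\qquad|k-Df_0(x)^{\mathsf T}l|\le C\delta|l|.$$
If $\delta$ is small, then (3.1) and the continuity and homogeneity of $G$ give
$$G(x_q,l)-G(x_p,k)\le-2C_1|l|^\alpha\le-2\omega^\alpha.$$
The trivial bound $|J|\le Ce^b$ now yields (3.6).

For (3.5), let $\omega=R+|k|+|l|$ and consider the bounded entries
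$$J'=\langle(I-\Pi_R)\varphi_{pk},\varphi_{ql}\rangle=\sum_{|j|\ge R/2}(1-\chi(j/R))\,\hat\theta_p(j-k)\overline{\hat\theta_q(j-l)}.$$
Their weight is $e^{\tau(G(x_q,l)-G(x_p,k)-|k|^\alpha)}$. There are three cases.

- Suppose $|k|<R/4$ or $|k-l|>\delta|k|$. Then every $j$ in the sum satisfies $|j-k|+|j-l|\ge c_1\omega$. The Fourier decay of the cutoffs gives $|J'|\le Ce^{-c_1\omega^\alpha}$, after decreasing $c_1$.

- Suppose the first case fails and $|x_p-x_q|>3\delta$. The supports are then at distance at least $\delta$, so $J'=-\langle\Pi_R\varphi_{pk},\varphi_{ql}\rangle$. By Poisson summation, the kernel of $\Pi_R$ is at most $Ce^{-c_1R^\alpha}$ at such distances. If $|k|>2R$, we also have $\|\Pi_R\varphi_{pk}\|_{L^2}\le Ce^{-c_1|k|^\alpha}$. Decreasing $c_1$, we again get $|J'|\le Ce^{-c_1\omega^\alpha}$.

- In the remaining case, $\omega\le7|k|$, and $G(x_q,l)-G(x_p,k)\le\frac12|k|^\alpha$ for small $\delta$. The weight is then at most $e^{-\tau|k|^\alpha/2}$.

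For small $\tau$, every weighted entry is thus at most $Ce^{-c\omega^\alpha}$. Summing the squares proves (3.5). □

**THEOREM 1.** (Local convergence) *Assume (A1)–(A3). Let $\delta$ be as in Lemma 3, let $\tau$ be sufficiently small, and suppose $\sigma\le\delta$ and $K\ge1$. Then every trigonometric polynomial $v$ with frequencies $|k|\le K$ satisfies*
$$\|TL_{t,\kappa_t}v-L_{t,\kappa}v\|\le Ce^b\big(e^{-cn^\alpha}+[\kappa_t-\kappa]\big)\|v\|.$$
*Moreover, $\|T\pi_0-\pi_0\|\le Ce^{-cn^\alpha}$.*

*Proof.* Write
$$TL_{t,\kappa_t}-L_{t,\kappa}=(T-\Pi_K)L_{t,\kappa_t}-(I-\Pi_K)L_{t,\kappa_t}+L_{t,\kappa_t-\kappa}.$$
Lemma 3 bounds the last two terms. For a smooth function $y$, the Fourier coefficient of $(T-\Pi_K)y$ at $l$ is
$$\chi(l/K)\sum_{j\ne0}\hat y(l+nj).\tag{3.7}$$
Only frequencies $l'=l+nj$ with $|l'|\ge n-K=2\Gamma K$ occur here. For these and for $|k|\le K$, we have $|k-D_xf^{\mathsf T}l'|\ge|l'|/(2\Gamma)$. By Lemma 1, the coefficient of $L_{t,\kappa_t}e^{ik\cdot x}$ at $l'$ is at most $Ce^be^{-c_1|l'|^\alpha}$, with $c_1$ independent of $\tau$. Using both parts of (3.2), we obtain
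$$\|(T-\Pi_K)L_{t,\kappa_t}v\|\le Ce^bK^{2d}e^{(2C_G\tau-c_1/2)K^\alpha}\|v\|.$$
For small $\tau$ this proves the first assertion. By (3.2) and (3.7),
$$\|T\pi_0-\pi_0\|\le C\sum_{|k|\ge K/2}e^{r|k|^\alpha/2}|\hat\pi_0(k)|,$$
which gives the second. □

From now on $\delta$ and $\tau$ are fixed. To keep the local errors from accumulating, we need two lemmas on the noise-free filter. Let $L_t$ be the operator (2.2) for the unit mass at $w=0$. For $s\le t$, put
$$P_{s,t}=L_t\cdots L_{s+1},\qquad Z_{s,t}=\int P_{s,t}\pi_0,\qquad\pi_{s,t}=\frac{P_{s,t}\pi_0}{Z_{s,t}}.$$

We use the following classical properties of a smooth mixing hyperbolic attractor [5, 17, 22]. Here $d_u$ is the distance along unstable leaves, and $B^u(z,R)$ is a ball in that distance.

**(H1)** The unstable leaves lie in $\Lambda$ and are complete manifolds of uniformly bounded geometry. In particular, their volume growth is at most exponential. The map $f_0^{-1}$ contracts $d_u$ by the factor $\lambda$, and the logarithm of its leafwise Jacobian is uniformly Lipschitz along leaves.

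**(H2)** For each $\epsilon>0$ there is $R$ such that every leaf ball of radius $R$ is $\epsilon$-dense in $\Lambda$.

**(H3)** There are $\epsilon_0>2\epsilon_1>0$ with the following property. Let $z\in\Lambda$ and $|x-z|\le\epsilon_1$. Let $D$ be the flat disc with center $x$ and radius $\epsilon_0$ parallel to $E^u_z$, or, if $x\in\Lambda$, the ball $B^u(x,\epsilon_0)$. Sliding along local stable manifolds gives a homeomorphism $H$ from $D$ onto an open subset of $B^u(z,1)$. The maps $H,H^{-1}$ are Hölder, and $H$ has a Jacobian whose logarithm is bounded and Hölder. Also $|f_0^my-f_0^mHy|\le C\lambda^m$ for $y\in D$ and $m\ge0$. All constants are uniform.

**LEMMA 4.** *For $s\le k\le t$ we have $Z_{s,t}\asymp Z_{s,k}Z_{k,t}$. For $\varphi,\psi\in C^1(\mathbb T^d)$,*
$$\|P_{s,t}\varphi\|_{L^1}\le\Theta Z_{s,t}\|\varphi\|_{C^1},\tag{3.8}$$
$$\Big|\int\Big(\psi-\int\psi\pi_{s,t}\Big)P_{s,t}\varphi\Big|\le\Theta e^{-(t-s)/\Theta}Z_{s,t}\|\varphi\|_{C^1}\|\psi\|_{C^1}.\tag{3.9}$$

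*Proof.* We may take $\varphi,\psi$ real and of norm one. Set
$$\beta_{k,t}(x)=\prod_{j=k+1}^tg_j(f_0^{j-k}x),\qquad\psi_k=\psi\circ f_0^{t-k}.$$
Then $\int\psi P_{k,t}\varphi=\int\zeta\varphi\beta_{k,t}\psi_k$ for $k<t$. Integrals over discs and leaves are taken with respect to their volumes.

*Step 1: moving a density to a leaf.* Let $D,H$ be as in (H3). The function $\log(\beta_{k,t}/\beta_{k,t}\circ H)$ is a sum whose $m$-th term is bounded by $Cb\lambda^m$. The values of that term at $y$ and $y'$ differ by at most $bC^m(|y-y'|+|Hy-Hy'|)$. Summing the smaller of the two bounds shows that the function has Hölder norm at most $Cb$, with an exponent independent of $b,k,t$.

For a Lipschitz function $\phi$ compactly supported in $D$, define $\phi^H$ on the target leaf by requiring that $\phi^H\beta_{k,t}$ be the density of the image of $\phi\beta_{k,t}$ under $H$. By (H3), there is a fixed $\gamma\in(0,1)$ such that
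$$\|\phi^H\|_{C^\gamma}\le\Theta\|\phi\|_{\rm Lip},\qquad\int\phi^H\beta_{k,t}=\int_D\phi\beta_{k,t},\tag{3.10}$$
$$\Big|\int\phi^H\beta_{k,t}\psi_k-\int_D\phi\beta_{k,t}\psi_k\Big|\le C\lambda^{t-k}\int_D|\phi|\beta_{k,t}.\tag{3.11}$$

*Step 2: leaf balls carry comparable weight.* Choose $R_0$ from (H2) for $\epsilon=\epsilon_1$. For any $z,z'\in\Lambda$, a map $H$ carries $B^u(z,\epsilon_0)$ into $B^u(z',R_0+1)$. Hence
$$\int_{B^u(z,r_1)}\beta_{k,t}\le\Theta\int_{B^u(z',r_2)}\beta_{k,t}\tag{3.12}$$
when $r_1=\epsilon_0$ and $r_2=R_0+1$.

The same holds for any fixed $r_1,r_2>0$. Indeed, choose $m$ with $\lambda^{-m}r_2\ge R_0+1$. Then $f_0^mB^u(z',r_2)$ contains a leaf ball of radius $R_0+1$, while $f_0^mB^u(z,r_1)$ is covered by boundedly many leaf balls of radius $\epsilon_0$. Apply the known case to $\beta_{k+m,t}$ and change variables. If $t-k<m$, then $\beta_{k,t}\asymp1$ and (3.12) is immediate.

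Fix a leaf ball $D_0$ of radius $\epsilon_0$, and a compactly supported Lipschitz function $\phi_0:D_0\to[0,1]$ equal to $1$ on a smaller ball. Put $Z^*_{k,t}=\int\phi_0\beta_{k,t}$.

Call a positive integrable function $\varrho$ on an entire leaf *$a$-regular* if
$$|\log\varrho(y)-\log\varrho(y')|\le a\,\big(d_u(y,y')+d_u(y,y')^\gamma\big).$$
By (H1), pushing $\varrho$ forward by $f_0$ and multiplying by $g_k$ gives a $(\lambda^\gamma a+Cb)$-regular function. Fix $a=C_2b$ so large that $\lambda^\gamma a+Cb\le a-1$, and that the functions $e^{-(a-1)d_u(\cdot,z)}$ have uniformly bounded integrals.

An $a$-regular function varies by a factor at most $\Theta$ on balls of fixed radius. Summing (3.12) over a maximal $1$-separated subset of the leaf therefore gives
$$\int\varrho\beta_{k,t}\asymp Z^*_{k,t}\int\varrho\tag{3.13}$$
for every $a$-regular $\varrho$. Since the weighted evolution preserves regularity, we may apply (3.13) over $[s,t]$, or successively over $[s,k]$ and $[k,t]$. Thus
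$$Z^*_{s,t}\asymp Z^*_{s,k}Z^*_{k,t}.\tag{3.14}$$
We also record that
$$\varrho\text{ is }(a-1)\text{-regular and }\|v/\varrho\|_{C^\gamma}\le\tfrac12\quad\Longrightarrow\quad\varrho+v\text{ is }a\text{-regular}.\tag{3.15}$$

*Step 3: coupling.* Let $A_k(\varrho)=\int\varrho\beta_{k,t}\psi_k\big/\int\varrho\beta_{k,t}$. Let $I_k$ be the smallest closed interval containing $A_k(\varrho)$ for all $a$-regular $\varrho$ on all leaves. By Step 2, each value defining $I_{k-1}$ equals $A_k(\varrho)$ for some $(a-1)$-regular $\varrho$.

Take such a $\varrho$, and a maximal $(2R_0+3)$-separated subset $S$ of its leaf. For each $z\in S$, (H2) and (H3) give a map $H_z:D_0\to B^u(z,R_0+1)$. Put
$$\varrho_1=\eta\sum_{z\in S}\varrho(z)\,\phi_0^{H_z}.$$
The supports of the summands are at mutual distance at least $1$. By (3.10), $\|\varrho_1/\varrho\|_{C^\gamma}\le\Theta\eta$. By (3.15), $\varrho-\varrho_1$ is $a$-regular whenever $0<\eta\le1/(2\Theta)$.

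The balls $B^u(z,2R_0+3)$, $z\in S$, cover the leaf. So (3.10) and (3.13) give
$$\int\varrho_1\beta_{k,t}=\eta Z^*_{k,t}\sum_{z\in S}\varrho(z)\ge\frac\eta\Theta\int\varrho\beta_{k,t}.$$
We can therefore choose an allowed $\eta$ with $\int\varrho_1\beta_{k,t}=p\int\varrho\beta_{k,t}$, where $p=e^{-Cb}\le(1-\lambda)/2$ is the same for all $\varrho$ and $k$. Then
$$A_k(\varrho)=pA_k(\varrho_1)+(1-p)A_k(\varrho-\varrho_1).$$
By (3.10) and (3.11), $|A_k(\varrho_1)-A_k(\phi_0)|\le C\lambda^{t-k}$, and $A_k(\phi_0)$ does not depend on $\varrho$. Consequently
$$|I_{k-1}|\le(1-p)|I_k|+C\lambda^{t-k}.$$
Since $|I_t|\le2$, iteration yields $|I_k|\le C(1-p)^{t-k}$.

Fix $\bar A_k\in I_k$, and let $v$ be a Hölder function supported in $B^u(z,1)$. Put $\varrho=e^{-(a-1)d_u(\cdot,z)}$. By (3.15), both $\varrho$ and $\varrho+v/(\Theta\|v\|_{C^\gamma})$ are $a$-regular. Subtracting the estimates for these two functions, and using (3.13), gives
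$$\Big|\int v\beta_{k,t}(\psi_k-\bar A_k)\Big|\le\Theta(1-p)^{t-k}Z^*_{k,t}\|v\|_{C^\gamma}.\tag{3.16}$$

*Step 4: densities on $U$.* Fix $m\ge1$ such that $f_0^m(\overline U)$ lies within $\epsilon_1/2$ of $\Lambda$. If $t-s<m$, then $Z_{s,t}\asymp Z^*_{s,t}\asymp1$, and (3.8) and (3.9) are immediate. Otherwise let $k=s+m$, so that $Z^*_{k,t}\asymp Z^*_{s,t}$ by (3.14).

The function $P_{s,k}\varphi$ has $C^1$ norm at most $\Theta$ and is supported in $f_0^m(\overline U)$. Split it by a fixed partition of unity subordinate to balls of radius $\epsilon_1$ centered at points $z\in\Lambda$. Slice each ball by flat discs parallel to $E^u_z$. Applying (3.10)–(3.12) and (3.16) on each disc, and integrating over the discs, gives
$$\|P_{s,t}\varphi\|_{L^1}\le\Theta Z^*_{s,t},\qquad\Big|\int(\psi-\bar A_k)P_{s,t}\varphi\Big|\le\Theta(1-p)^{t-s}Z^*_{s,t}.\tag{3.17}$$
In particular, $Z_{s,t}\le\Theta Z^*_{s,t}$.

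Conversely, $P_{s,k}\pi_0\ge1/\Theta$ on a fixed small ball in $f_0^m(U)$. Consider the slices of this ball that meet the concentric ball of half the radius. Since $H^{-1}$ is Hölder, their images under $H$ contain leaf balls of a fixed radius. Step 1 and (3.12) then give $Z_{s,t}\ge Z^*_{s,t}/\Theta$.

Thus $Z_{s,t}\asymp Z^*_{s,t}$, and the first assertion and (3.8) follow. Applying (3.17) to $\pi_0$ shows that $|\bar A_k-\int\psi\pi_{s,t}|\le\Theta(1-p)^{t-s}$. Inserting this into (3.17) proves (3.9). □

**LEMMA 5.** *For $s\le t$,*
$$\|P_{s,t}v\|\le\Theta Z_{s,t}\|v\|,\tag{3.18}$$
$$\Big\|P_{s,t}v-\pi_{s,t}\int P_{s,t}v\Big\|\le\Theta e^{-(t-s)/\Theta}Z_{s,t}\|v\|.\tag{3.19}$$

*Proof.* By Lemma 3, for all $R\ge1$,
$$\|L_t\|+\|\Pi_RL_t\|\le\Theta,\qquad\|(I-\Pi_R)L_t\|\le\Theta e^{-cR^\alpha}.\tag{3.20}$$
So we may assume $t-s\ge2$, and we take $\|v\|=1$. Put $\varphi=\Pi_RL_{s+1}v$. Then $\|\varphi\|\le\Theta$, and $\|\varphi\|_{C^1}\le\Theta e^{CR^\alpha}$ by (3.3). We have
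$$P_{s,t}v=\Pi_RP_{s+1,t}\varphi+(I-\Pi_R)L_tP_{s,t-1}v+\Pi_RL_tP_{s+1,t-1}(I-\Pi_R)L_{s+1}v.$$
By Lemma 4, removing the first or last time step changes $Z_{s,t}$ by a factor at most $\Theta$. Let $S_m=\sup_s\|P_{s,s+m}\|/Z_{s,s+m}$. Bound the first term by (3.3) and (3.8), and the others by (3.20). This gives
$$S_m\le\Theta e^{CR^\alpha}+\Theta e^{-cR^\alpha}(S_{m-1}+S_{m-2}).$$
Choose $R^\alpha$ to be a multiple of $b$ for which the last coefficient is at most $\frac14$. Induction then gives (3.18).

Now let $R\ge1$ be arbitrary, and put
$$y=P_{s+1,t}\varphi-\pi_{s+1,t}\int P_{s+1,t}\varphi.$$
By (3.18), $y$ is the image under $P_{s+1,t}$ of a function of norm at most $\Theta$. So (3.18) and (3.20) bound $\|(I-\Pi_R)y\|$ by $\Theta e^{-cR^\alpha}Z_{s,t}$. They give the same bound for the change in $y$ when $\varphi$ is replaced by $L_{s+1}v$. The Fourier coefficients of $y$ are bounded by (3.9), and (3.3) then bounds $\|\Pi_Ry\|$. Altogether,
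$$\Big\|P_{s,t}v-\pi_{s+1,t}\int P_{s,t}v\Big\|\le\Theta\big(e^{-cR^\alpha}+e^{CR^\alpha-(t-s)/\Theta}\big)Z_{s,t}.$$
Take $R^\alpha=1+(t-s)/(2C\Theta)$. This proves (3.19) with $\pi_{s+1,t}$ in place of $\pi_{s,t}$. Applying it to $\pi_0$ gives $\|\pi_{s,t}-\pi_{s+1,t}\|\le\Theta e^{-(t-s)/\Theta}$, and (3.19) follows. □

We can now prove the main result.

**THEOREM 2.** (Global convergence) *Assume (A1) and (A2). There are $c,C>0$ with the following property. Let the observation record satisfy (A3), and let $\sigma\le e^{-Cb}$ and $N^{\alpha/d}\ge Cb$. Then the algorithm is well defined for all $t$ and all choices in its step 1. Moreover:*

*(a) With a moment rule, and in particular with $M=1$ when $\sigma=0$,*
$$\sup_{t\ge0}e_t\le\exp\big(Cb-cN^{\alpha/d}\big).$$

*(b) With the Monte Carlo rule and any $M\ge1$, taking expectations over the samples,*
$$\sup_{t\ge0}\,(\mathbb Ee_t^2)^{1/2}\le e^{Cb}\Big(e^{-cN^{\alpha/d}}+\frac\sigma{\sqrt M}\Big).$$

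*Proof.* Let $\bar\pi_t=\pi_{0,t}$ be the noise-free filter for the same record. Multiply each $g_t$ by a constant so that $L_t\bar\pi_{t-1}=\bar\pi_t$. This changes neither $\pi_t$ nor $\rho_t$, and it at most doubles $b$. Now $Z_{0,t}=1$, so Lemmas 4 and 5 give $Z_{s,t}\asymp1$ and $\|\bar\pi_t\|\le\Theta$.

Define $D_tv=L_tv-\bar\pi_t\int L_tv$. Since $D_t\bar\pi_{t-1}=0$, for $s<t$ we have
$$D_t\cdots D_{s+1}v=P_{s,t}v-\bar\pi_t\int P_{s,t}v.$$
Apply (3.19) to $v$, and also to $\bar\pi_s$ in order to compare $\bar\pi_t$ with $\pi_{s,t}$. This gives
$$\|D_t\cdots D_{s+1}\|\le\Theta e^{-(t-s)/\Theta}.\tag{3.21}$$

Any two probability measures on $\{|w|\le\sigma\}$ differ by at most $C\sigma$ in $[\,\cdot\,]$. Hence $\|L_{t,\kappa}-L_t\|\le\Theta\sigma$ by (3.4). Suppose that $\sigma\le\eta$ and $\|v-\bar\pi_{t-1}\|\le\eta$. Then $\|L_{t,\kappa}v-\bar\pi_t\|\le\Theta\eta$. If $\Theta\eta$ is small, it follows that $\int L_{t,\kappa}v\ge\frac12$, and that the derivative
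$$F_t'(v)y=\frac{L_{t,\kappa}y-F_t(v)\int L_{t,\kappa}y}{\int L_{t,\kappa}v}$$
differs from $D_t$ by at most $\Theta\eta$ in norm. For $v,v'$ within $\eta$ of $\bar\pi_{t-1}$ we obtain
$$\|F_t(v)-F_t(v')-D_t(v-v')\|\le\Theta\eta\|v-v'\|.\tag{3.22}$$

For a sequence $(v_t)$, define its *residuals* to be $v_0-\pi_0$ and $v_t-F_t(v_{t-1})$, $t\ge1$. Those of $(\pi_t)$ vanish, and those of $(\bar\pi_t)$ have norm at most $\Theta\sigma$. Suppose that $\|\rho_{t-1}-\bar\pi_{t-1}\|\le\eta$ and $e^{-cn^\alpha}\le\eta$. By Theorem 1, the denominator in step 4 is at least $\frac14$, and
$$\|\rho_t-F_t(\rho_{t-1})\|\le\Theta\big(e^{-cn^\alpha}+[\kappa_t-\kappa]\big).\tag{3.23}$$
The initial residual of $(\rho_t)$ is at most $Ce^{-cn^\alpha}$.

Fix one large value of $\Theta$ for all these estimates, and set $\eta=1/(4\Theta^3)$. Consider two sequences that remain within $\eta$ of $\bar\pi_k$ for $k<t$. Let $z_k$ be the norm of their difference, and $\Delta_k$ the norm of the difference of their residuals. By (3.21) and (3.22), with $z_{-1}=0$,
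$$z_j\le z_j^*:=\Theta\sum_{k=0}^je^{-(j-k)/\Theta}(\Delta_k+\Theta\eta z_{k-1}),\qquad j\le t.$$
Thus $z_j^*\le(e^{-1/\Theta}+\Theta^2\eta)z_{j-1}^*+\Theta\Delta_j$, and so
$$z_t\le\Theta\sum_{k=0}^t\Big(1-\frac1{4\Theta}\Big)^{t-k}\Delta_k.\tag{3.24}$$

Apply (3.24) to the pairs $(\pi,\bar\pi)$ and $(\rho,\bar\pi)$. In each case the right side is at most $C\Theta^3(\sigma+e^{-cn^\alpha})$. This is at most $\eta$ if the constant in the hypotheses is large enough. By induction on $t$, the algorithm is always defined, and both $\pi_t$ and $\rho_t$ stay within $\eta$ of $\bar\pi_t$.

We may therefore apply (3.24) to $(\rho,\pi)$ at every time. With (3.2) and (3.23), this gives
$$e_t\le C\Theta^3e^{-cn^\alpha}+C\Theta^2\sum_{k=1}^t\Big(1-\frac1{4\Theta}\Big)^{t-k}[\kappa_k-\kappa].\tag{3.25}$$

For a moment rule and $|\nu|\le n$, Taylor's formula gives
$$\Big|\int e^{i\nu\cdot w}d(\kappa_k-\kappa)\Big|\le\frac{2(\sigma n)^{n+1}}{(n+1)!}\le2(e\sigma)^{n+1}.$$
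The remaining frequencies contribute at most $Ce^{-cn^\alpha}$ to $[\kappa_k-\kappa]$. Since $n^\alpha=N^{\alpha/d}$, part (a) follows.

For the Monte Carlo rule, the same integral has mean square at most $\sigma^2|\nu|^2/M$ for every $\nu$. Minkowski's inequality, applied first in $\nu$ and then in (3.25), proves (b). □

**Note 2.** In part (a), accuracy $\varepsilon$ is reached with $n=O((b+\log(1/\varepsilon))^{1/\alpha})$. The storage and the work per step are therefore polynomial in $\log(1/\varepsilon)$ and independent of $t$. When $g_t\equiv1$ and $\sigma=0$, Lemma 5 gives $\|\pi_{t+j}-\pi_t\|\le Ce^{-ct}$ for all $j$. The weak limit is the Sinai–Ruelle–Bowen measure of $\Lambda$ [5]. Its Gevrey averages are thus computed with total work polynomial in $\log(1/\varepsilon)$.

Gaussian measurement errors produce unbounded records, which (A3) does not cover. For noise-free signals, the explicit dependence on $b$ allows us to treat them.

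**THEOREM 3.** (Gaussian observations) *Assume (A1), (A2) and $\sigma=0$. Let $Y_t=h(X_t)+V_t$, where the components of $h$ have finite norm $|\cdot|_r$, and the $V_t$ are standard Gaussian vectors, independent of each other and of $X_0$. Modify the algorithm by setting $\rho_t=\rho_0$ whenever $|Y_t|>c_*n^\alpha$. If $c_*>0$ is small enough, then for all large $N$,*
$$\sup_{t\ge0}\mathbb Ee_t\le C\exp(-cN^{\alpha/d}).$$
*Here $c,C$ also depend on $h$ and $c_*$.*

*Proof.* Take $\log g_t=Y_t\cdot h-|h|^2/2$, whose norm is at most $b_t=C_3(1+|Y_t|)$ with $C_3\ge1$. Since $\pi_t$ is a pdf, (3.3) and (3.20) give
$$\|\pi_t\|\le e^{CR^\alpha}+e^{Cb_t-cR^\alpha}\|\pi_{t-1}\|.$$
With $R^\alpha$ a large multiple of $b_t$, this becomes $\|\pi_t\|\le e^{Cb_t}+\frac12\|\pi_{t-1}\|$. Hence $\sup_t\mathbb E\|\pi_t\|<\infty$.

Put $b=C_3(1+c_*n^\alpha)$. Fix $t$, and let $s_*\le t$ be the last reset time, with $s_*=0$ if there is none. For small $c_*$ and large $n$, Theorem 2 applies to the record after $s_*$. It shows that $\rho_t$ is within $Ce^{-cn^\alpha}$ of $\pi_{s_*,t}$ in the metric of Definition 1. It remains to compare $\pi_{s_*,t}$ with $\pi_t$. Their distance is at most $2$, and it is zero if $s_*=0$.

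On the event $s_*=s\ge1$, (3.19) gives
$$\|\pi_t-\pi_{s,t}\|\le\Theta e^{-(t-s)/\Theta}\,\|\pi_s\|\,\frac{\int P_{s,t}\pi_0}{\int P_{s,t}\pi_s}.$$
The last factor is a ratio of two probability densities for $(Y_{s+1},\dots,Y_t)$. Its denominator is the true conditional density given $Y_1,\dots,Y_s$, so its conditional mean is $1$. Summing over $s\le t-\Theta n$ bounds the contribution of these events by $C\Theta^2e^{-n}$.

The probability of a reset in $(t-\Theta n,t]$ is at most $C\Theta n\,e^{-cn^{2\alpha}}$. Since $\Theta\le Ce^{Cn^\alpha}$, both contributions are $O(e^{-n^\alpha})$. □

Finally, the power of $N$ in Theorem 2 cannot be increased.

**THEOREM 4.** (Optimality) *Assume (A1) and $\sigma=0$. Consider any deterministic method that has access to $g_1$ only through its values at $N\ge1$ points, which may be chosen adaptively. Then for some $g_1$ with $|\log g_1|_r\le1$, its error at time $1$ is at least $\exp(-CN^{\alpha/d})$.*

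*Proof.* Let $\pi$ be the pdf of $X_1$, and let $\psi=e^{-r}\cos x_1$, so that $|\psi|_r=1$. The function $\psi-\int\psi\pi$ has $\pi$-mean zero and vanishes only on a null set. Hence it and $\pi$ are both bounded below by a positive constant on some ball. Fix a cutoff $\theta$ supported in that ball and equal to $1$ on a cube of side $2\pi/q$, where $q\in\mathbb N$.

Run the method with $g_1\equiv1$. By counting dimensions, there is a real trigonometric polynomial $Q$ of mean square one that vanishes at all $N$ queried points, and whose frequencies lie in $q\mathbb Z^d$ and have size at most $CN^{1/d}$. Then $|\theta Q^2|_r\le e^{CN^{\alpha/d}}=:1/\eta$.

The likelihood $g=\exp(\eta\theta Q^2)$ satisfies $|\log g|_r\le1$, and the method cannot distinguish it from $1$. The two posterior means of $\psi$ differ by
$$\frac{\int(\psi-\int\psi\pi)(g-1)\pi}{\int g\pi}\ge c\eta\int\theta Q^2\ge c'\eta.$$
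The last inequality holds because the cube is a full period of $Q$. The method errs by at least $c'\eta/2$ on one of the two inputs. □

## 4. Examples

We verify the hypotheses for two models. No numerical experiments are reported.

**Example 1.** On $\mathbb T^2$, consider the noise-free signal and Gaussian observations given by
$$f_0(x)=(2x_1+x_2+\epsilon\sin x_1,\ x_1+x_2),\qquad h(x)=A\cos x_1.$$
For small $|\epsilon|$, structural stability shows that $f_0$ is a mixing Anosov diffeomorphism [17]. It is analytic, and we take $U=\mathcal B=\mathbb T^2$, $\zeta=1$ and a uniform prior. Theorem 3 applies for every amplitude $A$ and every $\alpha<1$. With one inverse solve per node, the mean error is at most $C\exp(-cN^{\alpha/2})$ at all times.

**Example 2.** Consider bearing-only tracking of a target near a solenoid. Parametrize a solid torus $U\subset\mathbb R^3$ by
$$\big((3+\operatorname{Re}z)\cos\phi,\ (3+\operatorname{Re}z)\sin\phi,\ \operatorname{Im}z\big),\qquad|z|<1.$$
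In these coordinates let $f_0(\phi,z)=(2\phi,\ z/4+e^{i\phi}/2)$. In Cartesian coordinates let $f(x,w)=f_0(x)+w/8$. Take $\mathcal B=\{|z|\le7/8\}$, and let $\pi_0$ be a normalized cutoff supported in $\mathcal B$. The attractor is the Smale–Williams solenoid, which is hyperbolic and mixing [17] and has zero volume.

A detector outside $\overline U$ measures the unit vector $e(x)$ pointing to the target, with von Mises–Fisher error of concentration $A$. Thus $\log g_t(x)=A\,y_t\cdot e(x)$ on $\mathcal B$, where $|y_t|=1$. After multiplying $e$ by a cutoff, (A3) holds with one value of $b$ for all records.

By Theorem 2(a), for all sufficiently small $\sigma\ge0$ and large $N$, the conditional mean and covariance of the target are computed with error at most $C\exp(-cN^{\alpha/3})$. This holds for all times and all records, although for $\sigma=0$ the volume of the support of $\pi_t$ tends to zero.
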